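\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On a Shorter Convergence Proof for Scaled Sign Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Lin, Li, Hong and Chen showed that scaled sign gradient descent converges linearly on smooth objectives that are strongly convex or satisfy the Polyak-{\L}ojasiewicz (PL) inequality. This paper proves their theorem, with all its constants and its whole range of learning rates, from one derivative in the learning rate and one completed square. The argument removes an intermediate lemma from the known proofs, although its mechanism remains the classical one. Their stochastic and distributed theorems cannot be proved as stated, since a planar quadratic refutes both. Under one additional hypothesis, satisfied for instance by noise with independent coordinates, their constant-rate bounds are recovered unchanged, and an $O(1/k)$ rate follows from a short induction.
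\end{abstract}

\section{Introduction}

Consider the problem
\begin{align}
\min_{x\in\R^d} f(x), \label{prob}
\end{align}
where $f$ is differentiable, possibly nonconvex, and has a finite infimum $f^*$. When gradients must be sent over a network, a cheap option is to send only their signs \cite{bern18,bern19}. With one more scalar, the $\ell_1$-norm, one obtains scaled signGD and scaled signSGD:
\begin{align}
x_{k+1}&=x_k-\alpha\|g_k\|_1\sign(g_k), \label{gd}\\
x_{k+1}&=x_k-\alpha_k\|\tilde g_k\|_1\sign(\tilde g_k). \label{sgd}
\end{align}
Here $g_k:=\nabla f(x_k)$, and $\tilde g_k$ is a random estimate of $g_k$.

Iteration (\ref{gd}) is steepest descent for the maximum norm \cite{kelner,balles}. Following Polyak's argument \cite{polyak}, a linear rate was proved for a weighted version in \cite[Appendix C]{karimi}, and for arbitrary norms with $\alpha=1/L$ in \cite[Proposition 9]{balles}, where $L$ is the smoothness constant. Li et al.\ \cite{li} treated every $\alpha\in(0,2/L)$ in their Theorem 1, which is the main theorem reproved here. Their Theorems 2 and 3 state extensions to (\ref{sgd}) and to majority vote. A later proof under separable smoothness appears in \cite[Theorem 5.1]{leplat}. All statements about \cite{li} refer to the arXiv text of September 2021; the journal version was not examined.

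{\bf Contributions.}
First, Theorem 1 of \cite{li} is proved in full by differentiating the desired one-step inequality with respect to the learning rate. The proof needs no preliminary lemma, no integral and no minimizer. The known proofs are already short, so the saving is modest. Remark \ref{r1} describes its extent.

Second, Theorems 2 and 3 of \cite{li} are shown to be false as stated. Corrected versions are proved from the same derivative computation. They require an additional hypothesis and, for diminishing learning rates, a shifted schedule.

{\bf Notations.}
The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual norms on $\R^d$. The function $\sign$ acts on each coordinate, with $\sign(0)=0$. We write $V_k:=f(x_k)-f^*$. Expectation and probability given the history up to $x_k$ are denoted by $\E_k$ and $\mathbb{P}_k$.

\section{Counterexamples for Scaled signSGD}\label{s2}

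We first settle which claims can be proved. Theorem 2 of \cite{li} concerns unbiased estimates with bounded variance whose signs are correct with probability at least $p>1/2$. These are Assumptions \ref{a4} and \ref{a5} below, with $f$ satisfying Assumption \ref{a3} and either Assumption \ref{a1} or \ref{a2}. Put $\rho=2p-1$. For a constant learning rate the theorem asserts the bound (\ref{const}) below, and hence $\limsup_k\E V_k=O(\alpha)$ as $\alpha\to0$. For $\alpha_k=3/(\mu\rho(k+1))$ it asserts
\begin{align}
\E V_k\le\frac{9L\sigma^2}{\mu^2\rho^2}\Big(\frac{32}{k}+\frac1{k^2}\Big)+\frac{V_0}{(k+1)^3}. \label{claim}
\end{align}
Both assertions fail, however close $p$ is to $1$.

\begin{example}\label{e1}
Let $f(a,b)=(a^2+b^2)/2$, so that $\mu=1$ and $L=2$. Fix $p\in(1/2,1)$ and put $q=1-p$. Take $\tilde g_k=g_k+\xi$, where $\xi$ is drawn independently at each step from
\begin{align*}
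\xi=\begin{cases}
(0,0)&\text{with probability }p,\\
(1,0)&\text{with probability }q/2,\\
(-1,\pm2/q)&\text{with probability }q/4\text{ each}.
\end{cases}
\end{align*}
The noise is bounded and centered, and all signs are correct when $\xi=0$. Thus Assumptions \ref{a4} and \ref{a5} hold. Nevertheless, for every fixed $x_0$ and every positive sequence with $\sum_k\alpha_k=\infty$,
\begin{align}
\limsup_{k\to\infty}\E V_k\ge\frac1{12}. \label{floor}
\end{align}

To see this, write $x_k=(a_k,b_k)$. The first coordinate of $\|\tilde g_k\|_1\sign(\tilde g_k)$ is
\begin{align*}
w&=a_k+\xi_1+|b_k+\xi_2|\sign(a_k+\xi_1)\\
&\le a_k+\xi_1+|b_k|+|\xi_2|\sign(a_k+\xi_1).
\end{align*}
Now $\E|\xi_2|=1$, and $\xi_2\ne0$ forces $\xi_1=-1$. Since $|t|\le t^2+\frac14$ and $\sign(t-1)\le2t^2-1$ for all real $t$,
\begin{align*}
\E_kw\le a_k+|b_k|+\sign(a_k-1)\le6V_k-\tfrac12.
\end{align*}
Therefore $\E a_{k+1}\ge\E a_k+\alpha_k(\frac12-6\E V_k)$. If (\ref{floor}) failed, then $\E a_k\to\infty$ while $\E V_k$ stayed bounded. This contradicts $\E V_k\ge(\E a_k)^2/2$.
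\end{example}

The bound (\ref{claim}) also fails for a second reason: the first learning rates are too large.

\begin{example}\label{e2}
Let $f(x)=x^2/2$ on $\R$ with exact gradients. Then $\mu=L=\rho=1$, and any $\sigma>0$ is admissible. Since $\alpha_0=3$, we have $x_1=-2x_0$ and $V_1=4V_0$. But (\ref{claim}) requires $V_1\le297\sigma^2+V_0/8$, which is false for large $|x_0|$.
\end{example}

\begin{remark}\label{r0}
The proof in \cite{li} factors the conditional mean of $\|\tilde g_k\|_1\sign(\tilde g_{k,i})$ as though the norm and the sign were uncorrelated. Example \ref{e1} exploits their correlation. It also refutes Theorem 3 of \cite{li}, whose one-worker case is (\ref{const}). Counterexamples for unscaled signSGD were given earlier in \cite{ef}. As explained in \cite[Section 3.2]{saf}, the smooth least-squares example there violates the condition $p>1/2$, whereas Example \ref{e1} satisfies it everywhere.
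\end{remark}

\section{Convergence Rates of Scaled signGD/SGD}

The hypotheses on $f$ are those of \cite{li}. The constants $\mu,L$ are positive, and each inequality is required for all $x,y\in\R^d$.

\begin{assumption}[Strong convexity]\label{a1}
$f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\frac\mu2\|y-x\|_\infty^2$.
\end{assumption}

\begin{assumption}[PL inequality]\label{a2}
$\|\nabla f(x)\|_1^2\ge2\mu(f(x)-f^*)$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a3}
$\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$.
\end{assumption}

We take $f$ to be nonconstant. For a constant $f$ all the error bounds are trivial, but Assumption \ref{a2} holds for every $\mu$, so the lower bounds on $\zeta$ and $\zeta_1$ below need not hold. The proofs are collected in the Appendix.

\subsection{The Deterministic Setting}

\begin{theorem}[Theorem 1 of \cite{li}]\label{t1}
Let Assumption \ref{a3} hold and let $0<\alpha<2/L$. Put $\gamma:=\alpha(1-L\alpha/2)$. The iterates (\ref{gd}) have the following properties.
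\begin{enumerate}
\item Under Assumption \ref{a1}, $\zeta:=1-2\mu\gamma$ lies in $[0,1)$ and
\begin{align}
f(x_k)-f^*\le\zeta^k(f(x_0)-f^*). \label{lin}
\end{align}
\item The same holds under Assumption \ref{a2}.
\item With no further assumption,
\begin{align}
\min_{0\le l\le k}\|g_l\|_1^2\le\frac{f(x_0)-f^*}{\gamma(k+1)}. \label{sub}
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}\label{r1}
The shortest earlier proofs known to us \cite{karimi,balles,li,leplat} reach the one-step decrease in two stages. They first derive, quote or assume the descent lemma, a quadratic upper bound on $f$ that usually comes from the integral form of Taylor's formula. They then evaluate that bound at the next iterate. Appendix A replaces both stages by the sign of a single derivative. It also proves $\zeta\ge0$, which is needed to iterate the recursion and is stated without proof in \cite{li}.

We do not claim a new principle. Subtracting a parabola and differentiating is the textbook device behind Taylor's theorem. The passage from one-step decrease to a linear rate is Polyak's \cite{polyak}, and the deduction of PL from strong convexity is standard \cite{karimi,leplat}. The saving lies in the proof counted from the hypotheses. A reader who takes the descent lemma as given will find the earlier proofs about as short.
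\end{remark}

\subsection{The Stochastic Setting}

Write (\ref{sgd}) as
\begin{align}
x_{k+1}=x_k-\alpha_kR_ks_k, \label{step}
\end{align}
with $R_k=\|\tilde g_k\|_1$ and $s_k=\sign(\tilde g_k)$. The next two assumptions come from \cite{li}, with the conditioning made explicit. The second is a uniform version of the success probability condition of \cite{saf}.

\begin{assumption}\label{a4}
$\E_k\tilde g_k=g_k$ and $\E\|\tilde g_k-g_k\|_1^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{a5}
There is $p\in(1/2,1]$ such that $\mathbb{P}_k(\sign(\tilde g_{k,i})=\sign(g_{k,i}))\ge p$ whenever $g_{k,i}\ne0$.
\end{assumption}

Example \ref{e1} shows that something more is needed.

\begin{assumption}\label{a6}
Given the history up to $x_k$, either (a) the coordinates of $\tilde g_k$ are independent, or (b) $R_k$ and $g_k^\top s_k$ have nonnegative covariance.
\end{assumption}

\begin{theorem}\label{t2}
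Let Assumption \ref{a1} or \ref{a2} hold, together with Assumptions \ref{a3}--\ref{a6}, and put $\rho:=2p-1$. The iterates (\ref{sgd}) have the following properties.
\begin{enumerate}
\item If $\alpha_k=\alpha\in(0,\rho/L)$, then $\zeta_1:=1-2\mu\alpha(\rho-L\alpha)$ lies in $[\frac12,1)$ and
\begin{align}
\E V_k\le\zeta_1^k\,\E V_0+\frac{L\sigma^2\alpha}{2\mu(\rho-L\alpha)}. \label{const}
\end{align}
\item If $\alpha_k=3/(\mu\rho(k+k_0))$ with $k_0\ge6L/(\mu\rho^2)$, then
\begin{align}
\E V_k\le\frac{k_0^3\,\E V_0}{(k+k_0)^3}+\frac{9L\sigma^2}{2\mu^2\rho^2(k+k_0)}. \label{dim}
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
Alternative (b) covers every case in which the factorization in Remark \ref{r0} is valid. Under (a) that factorization can fail, and the identity $|z|\sign(z)=z$ takes its place. In either case the mean step is aligned with the gradient. From there the analysis is the standard one for pseudogradient methods \cite{pt,bcn}; see also \cite{retro} for SGD under the PL inequality. For (\ref{dim}), an induction in the manner of \cite{chung,bcn} replaces the products, exponential estimates and harmonic sums used in \cite{li}.
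\end{remark}

\section{The Distributed Setting}

Suppose that $M$ workers compute estimates $\tilde g_k^1,\dots,\tilde g_k^M$, which are i.i.d.\ given the history. Algorithm 3 of \cite{li} averages their norms and takes a majority vote on their signs. It is (\ref{step}) with
\begin{align}
R_k=\frac1M\sum_{m=1}^M\|\tilde g_k^m\|_1,\quad
s_k=\sign\Big(\sum_{m=1}^M\sign(\tilde g_k^m)\Big). \label{vote}
\end{align}
Assumptions \ref{a4}, \ref{a5} and \ref{a6}(a) now refer to each worker, and Assumption \ref{a6}(b) refers to (\ref{vote}). Let $\kappa:=\lfloor(M+1)/2\rfloor$ and
\begin{align*}
I_p(\kappa,\kappa):=\frac{\int_0^p t^{\kappa-1}(1-t)^{\kappa-1}dt}{\int_0^1t^{\kappa-1}(1-t)^{\kappa-1}dt}.
\end{align*}

\begin{theorem}\label{t3}
Under the assumptions of Theorem \ref{t2}, both of its conclusions hold for (\ref{step}) and (\ref{vote}), with $\rho:=2I_p(\kappa,\kappa)-1\in(0,1]$.
\end{theorem}

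\begin{remark}
For a constant learning rate this is the bound claimed in \cite[Theorem 3]{li}, now under Assumption \ref{a6}. The quantity $I_p(\kappa,\kappa)$ and the equivalence of $2\kappa-1$ and $2\kappa$ voters appear in the analysis of majority vote in \cite{saf}. Both are rederived in Appendix C.
\end{remark}

\section{A Worked Example}

An exact computation shows that the short proof loses nothing in a single step.

\begin{example}
Let $L\ge2\mu$ and $f(a,b)=(\mu a^2+(L-\mu)b^2)/2$. Assumptions \ref{a1} and \ref{a3} hold. Start (\ref{gd}) at $x_0=(1,\varepsilon)$ and let $\varepsilon\downarrow0$. Then $x_1\to(1-\alpha\mu,-\alpha\mu)$, and
\begin{align*}
\frac{V_1}{V_0}\to(1-\alpha\mu)^2+(L-\mu)\mu\alpha^2=\zeta.
\end{align*}
Hence, for $L\ge2\mu$ and any $\alpha\in(0,2/L)$, no smaller factor makes (\ref{lin}) valid for all $k$.
\end{example}

\section{Conclusion}

The convergence theorem for scaled signGD has been derived, with its original constants, from the monotonicity of one scalar function. Its stochastic and distributed extensions have been shown to fail under unbiasedness, bounded variance and reliable signs alone. Corrected versions have been proved when the noise has independent coordinates or satisfies a covariance condition.

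\section*{Appendix}

\subsection{Proof of Theorem \ref{t1}}

Fix $k$, and put $G=\|g_k\|_1$ and $u=G\sign(g_k)$. Then $g_k^\top u=G^2=\|u\|_\infty^2$. The function
\begin{align*}
h(t)=f(x_k-tu)+t(1-Lt/2)G^2
\end{align*}
is nonincreasing for $t\ge0$, because Assumption \ref{a3} and $v^\top u\le\|v\|_1\|u\|_\infty$ give
\begin{align}
h'(t)=\big(g_k-\nabla f(x_k-tu)\big)^\top u-Lt\|u\|_\infty^2\le0. \label{der}
\end{align}
The inequality $h(\alpha)\le h(0)$ reads
\begin{align}
\gamma\|g_k\|_1^2\le V_k-V_{k+1}. \label{key}
\end{align}
Summing over the iterations proves (\ref{sub}).

Next, $2\mu V_k\le G^2$. Under Assumption \ref{a2} this is the hypothesis. Under Assumption \ref{a1} it holds because every $y$, with $r=\|y-x_k\|_\infty$, satisfies
\begin{align*}
2\mu\big(f(x_k)-f(y)\big)\le2\mu rG-\mu^2r^2\le G^2.
\end{align*}
Thus (\ref{key}) gives $0\le V_{k+1}\le\zeta V_k$. Starting from any point where $f>f^*$ shows that $\zeta\ge0$, and $\gamma>0$ shows that $\zeta<1$. Iterating proves (\ref{lin}). \qed

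\subsection{Proof of Theorem \ref{t2}}

Drop the index $k$ from $g_k,\tilde g_k,R_k,s_k$, and put $G=\|g\|_1$. Appendix A with $\alpha=1/L$ shows that $2\mu V_k\le G^2\le2LV_k$ and $\mu\le L$. We may assume $\E V_0<\infty$. All expectations below are then finite by induction on $k$.

We first show that
\begin{align}
\E_k(R\,g^\top s)\ge\rho G^2. \label{align}
\end{align}
Assumptions \ref{a4} and \ref{a5} give
\begin{align}
\E_k|\tilde g_j|\ge|g_j|,\qquad \E_k(g_is_i)\ge\rho|g_i|. \label{marg}
\end{align}
Under Assumption \ref{a6}(b), the left side of (\ref{align}) is at least $\E_kR\cdot\E_k(g^\top s)\ge\rho G^2$. Under Assumption \ref{a6}(a), (\ref{align}) is the sum over $i,j$ of
\begin{align}
\E_k(|\tilde g_j|\,g_is_i)\ge\rho|g_i||g_j|. \label{pair}
\end{align}
For $i\ne j$, this follows from independence and (\ref{marg}). For $i=j$, the left side equals $g_i\E_k\tilde g_i=g_i^2$.

The inequality in (\ref{der}) holds for every vector $u$. Hence $f(x_k-tu)+tg^\top u-\frac L2t^2\|u\|_\infty^2$ is nonincreasing for $t\ge0$. Taking $u=Rs$ gives
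\begin{align*}
V_{k+1}\le V_k-\alpha_kR\,g^\top s+\tfrac L2\alpha_k^2R^2.
\end{align*}
The triangle inequality and Assumption \ref{a4} give
\begin{align}
\E R^2\le2\E G^2+2\sigma^2. \label{mom}
\end{align}
Write $v_k=\E V_k$. For $L\alpha_k\le\rho$, we combine (\ref{align}), (\ref{mom}) and $G^2\ge2\mu V_k$ to obtain
\begin{align}
v_{k+1}\le\big(1-2\mu\alpha_k(\rho-L\alpha_k)\big)v_k+L\sigma^2\alpha_k^2. \label{rec}
\end{align}

In case 1, $0<2\mu\alpha(\rho-L\alpha)\le\mu\rho^2/(2L)\le\frac12$, so $\zeta_1\in[\frac12,1)$. With $c=L\sigma^2\alpha^2/(1-\zeta_1)$, (\ref{rec}) reads $v_{k+1}-c\le\zeta_1(v_k-c)$. This proves (\ref{const}).

In case 2, put $n=k+k_0\ge6$ and $B=9L\sigma^2/(\mu\rho)^2$. Since $L\alpha_k\le\rho/2$, (\ref{rec}) gives $v_{k+1}\le(1-3/n)v_k+B/n^2$. The bound (\ref{dim}) is $v_k\le k_0^3v_0/n^3+B/(2n)$. It holds for $k=0$, and it passes from $k$ to $k+1$ because
\begin{align*}
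1-\frac3n&\le\Big(1-\frac1{n+1}\Big)^3,\\
\Big(1-\frac3n\Big)\frac1{2n}+\frac1{n^2}&=\frac{n-1}{2n^2}\le\frac1{2(n+1)}.
\end{align*}
This proves (\ref{dim}). \qed

\subsection{Proof of Theorem \ref{t3}}

The preceding proof uses the step only through $\|s\|_\infty\le1$, (\ref{align}) and (\ref{mom}). The first is clear, and (\ref{mom}) follows from $R^2\le\frac1M\sum_m\|\tilde g^m\|_1^2$. For (\ref{align}), it suffices to check (\ref{marg}) and, under Assumption \ref{a6}(a), (\ref{pair}) for each worker, and then to average over the workers.

Condition on the history and fix $i$. The inequalities involving $s_i$ are trivial if $g_i=0$, so by reflection assume $g_i>0$.

For (\ref{marg}) we need $\E_ks_i\ge\rho$. The vote $s_i$ is nondecreasing in each worker's sign. Its mean is therefore smallest when each sign is $+1$ with probability $p$ and $-1$ otherwise. Generate such signs from independent uniform variables on $[0,1]$, a value at most $p$ meaning $+1$.

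If $M=2\kappa-1$, the vote is $+1$ exactly when the median of these variables is at most $p$. The median has density proportional to $t^{\kappa-1}(1-t)^{\kappa-1}$, so the mean vote is $2I_p(\kappa,\kappa)-1=\rho$. If $M=2\kappa$, the vote equals the average of the $M$ votes obtained by omitting one worker. Indeed, a nonzero margin is at least two, and in a tie these $M$ votes cancel. The mean is again $\rho$.

For $i\ne j$, (\ref{pair}) follows from independence as before. For $i=j$, let $Z=\tilde g_i^m$, let $S$ be the sum of the other workers' signs in coordinate $i$, and put $\psi(z)=\E_k\sign(z+S)$. Monotonicity gives $\psi(1)\ge\E_ks_i\ge\rho$. It also gives $\psi(1)+\psi(-1)\ge0$, because this sum vanishes for fair $\pm1$ signs and $p>1/2$. Hence $|Z|\psi(\sign Z)\ge Z\psi(1)$. Since $Z$ and $S$ are independent,
\begin{align*}
\E_k(|Z|s_i)=\E_k\big(|Z|\psi(\sign Z)\big)\ge\psi(1)g_i\ge\rho g_i.
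\end{align*}
Multiplying by $g_i$ gives (\ref{pair}). \qed

\end{document}
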